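# The cost of random training times in discrete diffusions for categorical Markov random fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** Discrete diffusion models are trained by replacing an integral over noise levels with a few random levels per observation. We study the statistical cost of this step under uniform noising, for Markov random fields (MRFs) of order $d\ge2$ on $[S]^D$ with a bounded flip ratio. Our setting favors the learner: the search class is the exact family of MRF scores, expectations over noisy states are exact, and the sample size $n$ exceeds a fixed polynomial in the other parameters. For even $S$ and large $D$, we construct a single pairwise field, with flip ratio at most an absolute constant, on which training with $M$ levels per observation has score risk at least of order
$$\frac{(DS)^d}{n}\Big(1+\frac{\sqrt D}{M\log^2D}\Big).$$
This holds for every unbiased quadrature rule with bounded nonnegative weights that is drawn independently of the observation, even one tuned to the target. An upper bound for all targets matches it up to logarithms and the time horizon. In this setting, the one-level objective of Kumar and Deb therefore has end-to-end Kullback–Leibler rate $D^{d+1/2}S^d/n$ up to logarithms, although $(DS)^d/n$ is attainable.

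## 1. Introduction

Discrete diffusions generate categorical data by reversing a Markov chain that gradually randomizes the coordinates (Austin et al., 2021; Campbell et al., 2022). The reverse rates are usually fitted with the score entropy loss of Lou, Meng and Ermon (2024). This loss is an integral over noise levels $t\in(0,T]$, and training estimates it by Monte Carlo.

Kumar and Deb (2026) gave end-to-end guarantees for this pipeline when the observations $x_0^{(1)},\dots,x_0^{(n)}$ come from an MRF $q^\star$ of order $d$ on $[S]^D$ whose neighboring probabilities differ by a bounded factor. Their estimator attaches one uniformly random time to each observation. This controls the risk over all of $(0,T]$, so the sampling grid can be selected after training. Their bound scales as $S^d/n$, up to logarithms, in the vocabulary and sample sizes. Its dependence on the sequence length is at least $D^{4d+6}$, whereas the model has only order $(DS)^d$ parameters.

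One might hope that a leaner network and a tighter analysis would bring this down to $(DS)^d/n$. To test that hope, we remove the network and minimize the same objective over the exact MRF scores. The exponent of $D$ then falls to $d+\frac12$ and no further. The remaining factor $\sqrt D$ comes from the random training times, and neither importance sampling nor stratification removes it.

The reason is that an observation can lose a constant fraction of its information about the parameters within a time interval of length about $D^{-1/2}$. We show that this occurs in an Ising model with bounded interactions, with an interval whose location varies from one observation to the next.

### 1.1. Contributions

All results concern the exact score family, fixed $d$, a fixed flip ratio, and polynomially large $n$. The lower bounds also require $d\ge2$, even $S$, large $D$, and a flip-ratio bound above an absolute constant.

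1. *One target that is hard for every unbiased design.* We construct a pairwise MRF on which $M$ noise levels per observation inflate the risk by a factor of order at least $\sqrt D/(M\log^2D)$ (Theorem 1). The levels and their bounded nonnegative weights may have any joint law that is unbiased and independent of the observation.

2. *A nearly matching upper bound.* On every target, $M$ uniform levels inflate the risk by a factor of order at most $1+T\sqrt D\log^2D/M$ (Theorem 2).

3. *The end-to-end rate.* With the training objective, horizon and $\tau$-leaping sampler of Kumar and Deb, the worst-case Kullback–Leibler risk is $TD^{d+1/2}S^d/n$, up to powers of $\log D$ (Corollary 1).

### 1.2. Literature review

Cho and Wu (2026) obtain minimax rates for discrete score estimation without graphical structure. For parametric models, Koehler, Heckett and Risteski (2023) relate the inefficiency of score matching to poor isoperimetry. Chewi et al. (2025) prove that the Gaussian denoising loss is asymptotically efficient when its time integral is computed exactly. The loss of efficiency studied here appears only when that integral is sampled.

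The variance caused by random times is well known in practice. Remedies include importance sampling (Nichol and Dhariwal, 2021) and low-discrepancy sampling (Kingma et al., 2021). Jia et al. (2025) decompose the variance of the masked diffusion loss and fit a time density to the data. We are not aware of an earlier lower bound, growing with $D$, on the estimation risk of such schemes for graphical models.

Narrow transitions along the noising path are called critical windows (Li and Chen, 2024). The closest constructions to ours are those of Xun and Price (2026) and Chen and Wang (2026). They use uniform laws on exponentially many random points, whose windows have width about $D^{-1/2}$, and derive query lower bounds for sampling from the difficulty of locating the window. Those laws have neither low interaction order nor a bounded flip ratio. Our example has both, and it remains hard for designs that know the target.

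We use two ideas from coding theory. Expansion separates approximate codewords (Sipser and Spielman, 1996), and large distance forces a sharp decoding threshold (Tillich and Zémor, 2000). We also use the standard representation of a higher-order interaction by hidden units (see Le Roux and Bengio, 2008).

### 1.3. Organization

Section 2 defines the model and Section 3 the estimator. Section 4 states the results and outlines the construction. Complete proofs are in the appendices.

### 1.4. Notation

We write $\mathcal X=[S]^D$, $d_H$ for Hamming distance, and $y\sim y'$ when $d_H(y,y')=1$. Sums over $y\sim y'$ run over ordered pairs. The symbol $|\cdot|$ denotes Euclidean norm, Hamming weight or cardinality. For possibly vector-valued functions, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(q^\star)$. Positive constants $c,C$ depend only on $d$ and the flip ratio $R$, and may change between occurrences.

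## 2. Problem formulation

### 2.1. Forward process and score

Under uniform noising, $x_t$ is obtained from $x_0\sim q^\star$ by resampling each coordinate uniformly, independently with probability $\epsilon_t=1-e^{-t}$. Let $q_{t|0}$ be this kernel and $q_t$ the law of $x_t$. The score is $s_t^\star(y',y)=q_t(y')/q_t(y)$ for $y'\sim y$.

A law $q$ has *flip ratio at most $R$* if $q(y')\le Rq(y)$ for all $y\sim y'$. Noising commutes with cyclic shifts of a coordinate, so it preserves this property.

### 2.2. Score model

Following Kumar and Deb, $\mathrm{MRF}_d$ consists of the mass functions that equal a product of $[0,1]$-valued potentials, each depending on at most $d$ coordinates.

Let $\chi:[S]\to\mathbb R^{S-1}$ list an orthonormal basis of the centered functions under the uniform law. Then $\chi(a)\cdot\chi(a')=S\mathbf 1\{a=a'\}-1$. Define
$$\phi(x)=\Big(\bigotimes_{i\in\mathsf m}\chi(x^i)\Big)_{1\le|\mathsf m|\le d}\in\mathbb R^p,\qquad q_\theta\propto e^{\theta\cdot\phi}.$$
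We assume $S\ge2$ and $D\ge2d$ throughout, so that
$$|\phi(x)|^2=p=\sum_{k=1}^d\binom Dk(S-1)^k\asymp(DS)^d.$$

Let $s^\theta$ be the time-dependent score of $q_\theta$, and let $\Theta_R$ be the set of $\theta$ for which $q_\theta$ has flip ratio at most $R$. This set is convex and lies in the ball of radius $D\log R$. Every member of $\mathrm{MRF}_d$ with flip ratio at most $R$ equals $q_{\theta^\star}$ for some $\theta^\star\in\Theta_R$.

## 3. Method

### 3.1. Score estimation

The score entropy loss with exact conditional expectations is
$$\ell_t(s;x)=\frac1S\sum_{y\sim y'}\Big\{q_{t|0}(y\mid x)\,s_t(y',y)-q_{t|0}(y'\mid x)\log s_t(y',y)\Big\}.$$
Its denoising and implicit forms coincide. The score risk is
$$\mathcal L(s)=\int_0^T\mathbb E\big[\ell_t(s;x_0)-\ell_t(s^\star;x_0)\big]\,dt.$$

**Definition 1 (Design).** A design with $M$ nodes and mass at most $w$ is a random measure $\nu=\sum_{j=1}^Mw_j\delta_{\xi_j}$ such that $w_j\ge0$, $\sum_jw_j\le w$, and $\mathbb E\nu$ is Lebesgue measure on $(0,T]$. The *uniform design* has independent uniform nodes and weights $T/M$.

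The definition includes importance sampling with bounded weights, stratified nodes, and randomly shifted grids. Draw independent copies $\nu_1,\dots,\nu_n$ of $\nu$, independently of the data, and set
$$\widehat{\mathcal L}(\theta)=\frac1n\sum_{k=1}^n\int\ell_t(s^\theta;x_0^{(k)})\,\nu_k(dt),\qquad \hat\theta\in\arg\min_{\Theta_{2R}}\widehat{\mathcal L},\qquad \hat s=s^{\hat\theta}.\tag{3.1}$$
The objective of Kumar and Deb is the uniform design with $M=1$.

### 3.2. $\tau$-leaping sampling

The sampler starts from the uniform law and moves backward along a time grid of mesh $\Delta$. Within each step, it applies every cyclic shift of a coordinate at rate $\hat s_t/S$, with the score evaluated at the state held at the start of the step. Let $\hat q$ be its output law.

We use Proposition D.1 of Kumar and Deb (2026), whose proof requires only a range bound on the score. If $q$ has flip ratio at most $R'$ and $\hat s$ takes values in $[1/R',R']$, then
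$$\mathrm{KL}(q\|\hat q)\le\mathcal L_q(\hat s)+e^{-T}D\log S+\Delta\big(\tfrac32TD^2R'+D\log R'\big),\tag{3.2}$$
where $\mathcal L_q$ is the score risk for the target $q$.

## 4. Theoretical results

### 4.1. Score estimation

For a function $f$ on $\mathcal X$, put $g_t^f(y)=\mathbb E[f(x_0)\mid x_t=y]$ and $\mathrm{mmse}_t(f)=\mathbb E|f(x_0)-g_t^f(x_t)|^2$. If $f=v\cdot\phi$, the derivative of $\log s_t^\theta(y',y)$ at $\theta^\star$ in direction $v$ is $g_t^f(y')-g_t^f(y)$. The corresponding derivative of $\ell_t(s^\theta;x)$ is therefore $-B_tf(x)$, where
$$B_tf(x)=\frac1S\sum_{y\sim y'}\big(g_t^f(y')-g_t^f(y)\big)\big(q_{t|0}(y'\mid x)-q_{t|0}(y\mid x)s_t^\star(y',y)\big).\tag{4.1}$$

Write $B_\nu=\int B_t\,\nu(dt)$. Let $f_1,\dots,f_p$ be a basis of $\{v\cdot\phi\}$ that is orthonormal for the quadratic form $\mathrm{mmse}_T$. The *inflation factor*
$$V(\nu)=\frac1p\sum_{k=1}^p\mathbb E\|B_\nu f_k\|^2$$
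does not depend on the choice of basis.

**Proposition 1 (Risk formula).** *If $\theta^\star\in\Theta_R$, $T\ge1$, the design has mass at most $w$, and $n\ge(DSw)^C$, then*
$$\Big|\mathbb E\mathcal L(\hat s)-\frac{pV(\nu)}{2n}\Big|\le\frac1n.$$

For comparison, the classical large-sample Kullback–Leibler risk of maximum likelihood is $p/(2n)$. Our main result gives one target on which $V(\nu)$ is large for all designs with few nodes.

**Theorem 1 (Lower bound).** *There are absolute constants $R_0$ and $t_0$ with the following property. Let $d\ge2$, $R\ge R_0$, $D\ge D_0(d,R)$, and let $S$ be even. There is a target $q^\star\in\mathrm{MRF}_2$ with flip ratio at most $R_0$ such that, for every $T\ge t_0+1$, every design of mass at most $w$, and every $n\ge(DSw)^C$, the estimator (3.1) satisfies*
$$\mathbb E\mathcal L(\hat s)\ge c\,\frac{(DS)^d}{n}\Big(1+\frac{\sqrt D}{M_0\log^2D}\Big).$$
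*Here $M_0\le M$ is the expected number of nodes in $(t_0,t_0+1]$. For the uniform design, $M_0=M/T$.*

The target is fixed before the design, so the law of the design may depend on it.

**Theorem 2 (Upper bound).** *Let $\theta^\star\in\Theta_R$, $T\ge1$ and $n\ge(DST)^C$. With the uniform design, the estimator (3.1) satisfies*
$$\mathbb E\mathcal L(\hat s)\le C\,\frac{(DS)^d}{n}\Big(1+\frac{T\sqrt D\log^2D}{M}\Big).$$

**Remark 1 (Other search classes).** The proofs allow an optimization error of $n^{-3/2}$ in (3.1). They also allow any search set inside $\Theta_{2R}$ that contains the ball of radius $1/(3\sqrt p)$ around $\theta^\star$. For the target of Theorem 1, the set $\{\theta\in\Theta_{2R}:q_\theta\in\mathrm{MRF}_d\}$ qualifies. The loss is Lipschitz in the score, so both theorems also hold for a network class with range $[1/(2R),2R]$ that is within Hausdorff distance $n^{-3}$ of such a family in the supremum norm.

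**Remark 2 (Scope).** Theorem 1 concerns a training objective and is not a bound for all estimators. It does not cover arbitrary larger network classes, reweighted objectives such as a fixed training grid, or times chosen after inspecting the observation. Our $R_0$ and $D_0$ are large, and we do not know whether the phenomenon occurs for $R$ near one.

### 4.2. Proof technique

The quadratic form of $B_t$ is the time derivative of $\mathrm{mmse}_t$. The gradient of the loss is therefore large at times when the posterior changes quickly. Two noise levels at distance much less than $D^{-1/2}$ are statistically indistinguishable, which limits this speed and leads to Theorem 2. The target of Theorem 1 nearly attains the limit, using three components.

*A soft error-correcting code.* Pairwise interactions keep a vector $\sigma$ of order $D$ spins close to satisfying a system of parity checks. Two typical values of $\sigma$ are either close or far apart. This gap forces the posterior to pass from accurate recovery to failure within a window of length about $D^{-1/2}$.

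*A random amount of side information.* Each code spin has noisy copies, which control spins switch on or off. The controls form independent Curie–Weiss blocks whose sizes double. The signs of the blocks act as binary digits, so the number of active copies is spread evenly over about $\sqrt D$ levels. We call the sign vector the *phase* of the observation. Each short subinterval of $(t_0,t_0+1]$ is the window of some phase.

*Free coordinates.* Multiplying a function of one code coordinate by functions of $d-1$ independent uniform coordinates transfers the transition to a constant fraction of all $p$ parameter directions.

A design with $M$ nodes meets at most $M$ of these windows. Unbiasedness then makes about an $M/\sqrt D$ fraction of the observations carry a constant share of the curvature of the loss.

### 4.3. Sampling guarantees

**Corollary 1 (End-to-end rate).** *Let $d,R,D,S$ be as in Theorem 1, let $n\ge(DS)^C$, and put $T=\log(nD\log S)$. For the estimator (3.1) with the uniform design, $M=1$ and $\Delta\le1/n$,*
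$$c\,\frac{TD^{d+1/2}S^d}{n\log^2D}\le\sup_{q^\star}\mathbb E\,\mathrm{KL}(q^\star\|\hat q)\le C\,\frac{TD^{d+1/2}S^d\log^2D}{n}.$$
*The supremum is over $q^\star\in\mathrm{MRF}_d$ with flip ratio at most $R$. If instead $M\ge T\sqrt D\log^2D$ and $\Delta\le1/(nT)$, it is at most $C(DS)^d/n$.*

# Appendix

Appendix A contains two preliminary lemmas. Appendix B proves Proposition 1 and Theorem 2, and derives Corollary 1 from the two theorems. Appendix C proves Theorem 1.

## A. Preliminary lemmas

Write $\mathcal E_t(f,h)=\langle f,B_th\rangle$ and $\mathcal E_t(f)=\mathcal E_t(f,f)$. Let $U_t\sim\mathrm{Bin}(D,\epsilon_t)$ count the resampled coordinates, and put $W_t=U_t/\epsilon_t-D$. Then
$$\mathbb EW_t^2=\frac D{e^t-1},\qquad W_t\le\frac D{e^t-1}.\tag{A.1}$$

**Lemma A.1 (The gradient operator).** *Suppose $q^\star$ has flip ratio at most $R$, and let $t>0$.*

1. *The form $\mathcal E_t$ is symmetric and nonnegative, and $\mathcal E_t(f)=\frac d{dt}\mathrm{mmse}_t(f)$.*
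2. *$\|B_tf\|_\infty\le4RD\|f\|_\infty$ and $\|B_tf\|^2\le4RD\,\mathcal E_t(f)$.*
3. *$\mathcal E_t(f,h)=\mathbb E\big[(f(x_0)-g_t^f(x_t))\cdot(h(x_0)-g_t^h(x_t))\,W_t\big]$.*

*Proof.* Summing (4.1) against $q^\star h$ gives
$$\mathcal E_t(h,f)=\frac1S\sum_{y\sim y'}q_t(y')\big(g_t^f(y')-g_t^f(y)\big)\cdot\big(g_t^h(y')-g_t^h(y)\big).$$
Both $q_t$ and $q_tg_t^f$ solve the forward equation for the symmetric generator $Qg(y)=S^{-1}\sum_{y'\sim y}(g(y')-g(y))$. With $g=g_t^f$, it follows that
$$\frac d{dt}\sum_yq_t|g|^2=\sum_yq_t\big(2g\cdot Qg-Q|g|^2\big)=-\mathcal E_t(f).$$
This proves part 1.

The first bound in part 2 follows from (4.1) and $s_t^\star\le R$. It places the eigenvalues of the self-adjoint operator $B_t$ in $[0,4RD]$, which gives the second bound.

For part 3, differentiate $\mathrm{mmse}_t(f)$ directly. The term containing $\partial_tg_t^f$ vanishes, because the residual is orthogonal to functions of $x_t$. Each resampled set of size $U$ has probability $\epsilon_t^U(1-\epsilon_t)^{D-U}$, whose logarithmic derivative is $U/\epsilon_t-D$. Polarization completes the proof. ∎

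**Lemma A.2 (Identifiability).** *Let $f=v\cdot\phi$, and let $v_{\mathsf m}$ be the block of $v$ indexed by $\mathsf m$.*

1. *If $q$ has flip ratio at most $R'$, then $|v|^2\le(DSR')^C\,\mathrm{Var}_q(f)$.*
2. *If $q^\star$ has flip ratio at most $R$, $T\ge1$ and $|\mathsf m|=d$, then $|v_{\mathsf m}|^2\le C\,\mathrm{mmse}_T(f)$.*

*Proof.* Fix the coordinates outside $\mathsf m$. The conditional law of $x_{\mathsf m}$ under $q$ is at least $(R')^{-d}$ times the uniform law. The conditional variance of $f$ is therefore at least $(R')^{-d}|\tilde v_{\mathsf m}|^2$, where $\tilde v_{\mathsf m}$ is the top block of the restricted function.

We have $|\tilde v_{\mathsf m}-v_{\mathsf m}|\le\sqrt p\,|v_{>}|$, where $v_>$ collects the blocks of order greater than $|\mathsf m|$. Hence
$$|v_{\mathsf m}|\le(R')^{d/2}\,\mathrm{Var}_q(f)^{1/2}+\sqrt p\,|v_>|.$$
Downward induction on $|\mathsf m|$ proves part 1.

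For part 2, note that $\tilde v_{\mathsf m}=v_{\mathsf m}$. Revealing the resampled set and the clean coordinates outside $\mathsf m$ can only decrease the mean squared error. With probability $\epsilon_T^d\ge2^{-d}$, all of $\mathsf m$ is resampled, and the conditional variance bound above applies with $q=q^\star$. ∎

## B. Proofs for score estimation and sampling

In this appendix, $\Pi$ denotes a quantity of the form $(DSw)^C$ that may change between occurrences. Note that $T\le w$.

### B.1. Proof of Proposition 1

*Population risk.* Write $\mathcal L(\theta)=\mathcal L(s^\theta)$. By the forward equation,
$$-\frac d{dt}\mathrm{KL}(q_t\|q_{\theta,t})=\frac1S\sum_{y\sim y'}q_t(y)\Big\{s_t^\theta-s_t^\star-s_t^\star\log\frac{s_t^\theta}{s_t^\star}\Big\},$$
which is the integrand of $\mathcal L$. Integration and the chain rule for relative entropy give
$$\mathcal L(\theta)=\mathbb E\,\mathrm{KL}\big(q^\star(\cdot\mid x_T)\,\|\,q_\theta(\cdot\mid x_T)\big)\le\mathrm{KL}(q^\star\|q_\theta).\tag{B.1}$$
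Thus $\nabla^2\mathcal L(\theta)=\mathbb E\,\mathrm{Cov}_{q_\theta}(\phi\mid x_T)$. For $\theta\in\Theta_{2R}$ and $T\ge1$, these posteriors have flip ratio at most $4RS$. Lemma A.2 gives $\nabla^2\mathcal L\succeq\Pi^{-1}I$ on $\Theta_{2R}$. The matrix $A=\nabla^2\mathcal L(\theta^\star)$ satisfies $|v|_A^2:=v^\top Av=\mathrm{mmse}_T(v\cdot\phi)$.

*Fluctuations.* The parameter derivatives of $\log s_t^\theta$ are differences of posterior cumulants of $\phi$. Also $s_t^\theta\le2R$. Hence the first three derivatives of each summand of $\widehat{\mathcal L}$ are bounded by $\Pi$. Put
$$Z=n^{-1/2}+\max_{k=1,2}\ \sup_{\Theta_{2R}}\big|\nabla^k(\widehat{\mathcal L}-\mathcal L)\big|.$$
Each entry is a centered empirical process of bounded Lipschitz functions, indexed by a subset of a ball of radius $D\log(2R)$ in $\mathbb R^p$. Dudley's entropy bound gives $\mathbb EZ^3\le\Pi n^{-3/2}$.

Let $\hat v=\hat\theta-\theta^\star$, and allow an optimization error of $n^{-3/2}$. Then
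$$|\hat v|^2/\Pi\le\mathcal L(\hat\theta)\le Z|\hat v|+n^{-3/2},$$
so $|\hat v|\le\Pi Z$.

*Expansion.* Let $G=\nabla\widehat{\mathcal L}(\theta^\star)$ and $v_0=-A^{-1}G$, so that $|v_0|\le\Pi Z$. For feasible $v$ with $|v|\le\Pi Z$, Taylor's theorem gives
$$\widehat{\mathcal L}(\theta^\star+v)-\widehat{\mathcal L}(\theta^\star)=\tfrac12|v-v_0|_A^2-\tfrac12|v_0|_A^2+O(\Pi Z^3).$$
If $|v_0|\le1/(3\sqrt p)$, then $v_0$ is feasible, and comparing it with $\hat v$ yields $|\hat v-v_0|_A^2\le\Pi Z^3$. Otherwise $Z\ge1/\Pi$, and the same bound follows from $|\hat v|+|v_0|\le\Pi Z$. Consequently,
$$\mathcal L(\hat\theta)=\tfrac12|v_0|_A^2+O\big(\Pi(Z^{5/2}+Z^3)\big).$$
The vector $G$ is an average of $n$ independent centered gradients, so $\mathbb E|v_0|_A^2=pV(\nu)/n$. The expected remainder is at most $\Pi n^{-5/4}$, which is at most $1/n$ once $n\ge\Pi^4$. ∎

### B.2. Proof of Theorem 2

The operator $\bar B=\int_0^TB_t\,dt$ has quadratic form $\mathrm{mmse}_T$. Hence $0\preceq\bar B\preceq I$ and $\|\bar Bf_k\|^2\le1$. For the uniform design, this gives
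$$V(\nu)\le1+\frac T{Mp}\sum_k\int_0^T\|B_tf_k\|^2dt.$$
By Proposition 1, it suffices to bound the sum by $Cp\sqrt D\log^2D$.

*Step 1 (Choice of basis).* In the span of the blocks of order exactly $d$, choose an $A$-orthonormal basis $(v_k)$ that is also orthogonal in the Euclidean sense. By Lemma A.2, each coordinate functional on this span has squared $A$-dual norm at most $C$. Summing over coordinates gives $\sum_k|v_k|^2\le Cp$.

Extend $(v_k)$ to an $A$-orthonormal basis of $\mathbb R^p$, which adds at most $Cp/D$ vectors. Discard these and the at most $Cp/D$ vectors with $|v_k|^2>D$. By Lemma A.1, each discarded vector contributes at most $4RD$ to the sum, for a total of $Cp$.

Let $F$ list the remaining functions $v_k\cdot\phi$. Then $\mathrm{mmse}_T(F)\le p$, and Bessel's inequality gives $\|F\|_\infty^2\le Dp$.

*Step 2 (Small times).* Let $t\le1$. At most $Cp\sqrt t$ components of $F$ have $|v_k|^2>t^{-1/2}$, and each has $\mathrm{mmse}_t\le1$. Estimate the other components by their values at $x_t$. Since $\mathbb E|\phi(x_0)-\phi(x_t)|^2\le4dtp$, Bessel's inequality gives
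$$\mathrm{mmse}_t(F)\le Cp\sqrt t.\tag{B.2}$$
In particular, Lemma A.1 yields $\int_0^{1/D}\|B_tF\|^2dt\le Cp\sqrt D$.

*Step 3 (Remaining times).* Let $t\ge1/D$, so that $D\epsilon_t\ge1/2$. Bernstein's inequality gives $\mathbb P(W_t>u\sqrt{D/\epsilon_t})\le e^{-u/3}$ for $u\ge1$. Put $\tau_t=9\sqrt{D/\epsilon_t}\,\log D$. Using (A.1) for $t>\log D$, we obtain
$$\mathbb E(W_t-\tau_t)_+\le\tau_tD^{-3}\mathbf 1\{t\le\log D\}.$$
The function $\Psi=B_tF$ satisfies $\|\Psi\|_\infty^2\le CD^3p$. Part 3 of Lemma A.1 therefore gives
$$\mathcal E_t(\Psi)\le\tau_t\big(\|\Psi\|^2+Cp\,\mathbf 1\{t\le\log D\}\big).$$
Moreover, $\|\Psi\|^4=\mathcal E_t(\Psi,F)^2\le\mathcal E_t(\Psi)\mathcal E_t(F)$. Considering which term in the parentheses is larger, we conclude that
$$\|B_tF\|^2\le2\tau_t\,\mathcal E_t(F)+Cp\,\mathbf 1\{t\le\log D\}.$$
By (B.2), the integral of $\epsilon_t^{-1/2}\mathcal E_t(F)$ over each dyadic subinterval of $[1/D,1]$ is at most $Cp$. Its integral over $[1,T]$ is also at most $Cp$. Summing over these $O(\log D)$ intervals proves the bound. ∎

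### B.3. Proof of Corollary 1

After enlarging $C$, the condition $n\ge(DS)^C$ implies the conditions on $n$ and $T$ in both theorems. The upper bounds follow from Theorem 2 and (3.2), since $p\ge cD^2$.

For the lower bound, use the target of Theorem 1. Let $\mathsf h^2(q,q')=\sum_x(\sqrt q-\sqrt{q'})^2$, which is at most $\mathrm{KL}(q\|q')$. Applying (3.2) to $q_{\hat\theta}$, whose exact score is $\hat s$, gives $\mathsf h^2(q_{\hat\theta},\hat q)\le CTD^2/n$.

If $|\hat v|\le p^{-1/2}$, then $|\log(q^\star/q_{\hat\theta})|\le2$, so $\mathsf h^2(q^\star,q_{\hat\theta})\ge c\,\mathrm{KL}(q^\star\|q_{\hat\theta})$. Otherwise $\mathcal L(\hat\theta)\le\Pi|\hat v|^3$. In both cases, (B.1) and the triangle inequality give
$$\mathrm{KL}(q^\star\|\hat q)\ge c\,\mathcal L(\hat\theta)-\Pi|\hat v|^3-CTD^2/n.$$
Take expectations and use $\mathbb E|\hat v|^3\le\Pi n^{-3/2}$. By Theorem 1 with $M_0=1/T$, the first term dominates for large $D$ and gives the stated bound. ∎

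## C. Proof of Theorem 1

### C.1. The code

**Lemma C.1.** *There is $\kappa>0$ such that, for all large $N$ divisible by six, some $H\in\mathbb F_2^{(5N/6)\times N}$ has five ones per column, six ones per row, full row rank, and*
$$|Hu|\ge2|u|,\qquad|H^\top v|\ge3|v|\qquad\text{whenever }|u|,|v|\le\kappa N.$$

*Proof.* Use the $(5,6)$-regular bipartite configuration model. In a regular ensemble whose column degree is odd, at least three, and smaller than the row degree, the matrix has full row rank with probability $1-o(1)$ (Richardson and Urbanke, 2008, Lemma 3.27).

Fix $m\le\kappa N$ vertices on one side, of degree $a\in\{5,6\}$, and expose their edges one at a time. Each edge reaches an earlier neighbor with probability at most $Cm/N$. The set thus has fewer than $3am/4$ neighbors with probability at most $2^{6m}(Cm/N)^{5m/4}$. There are at most $(eN/m)^m$ such sets, so for small $\kappa$ the union bound is $o(1)$.

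A set with at least $3am/4$ neighbors has at least $am/2$ neighbors joined to it by exactly one edge. This gives both inequalities. Finally, the graph is simple with probability bounded away from zero. ∎

### C.2. The target

Put $\delta=\min\{\kappa/6,10^{-4}\}$, and choose $t_0\ge1$ with $28\log\coth(t_0/2)\le0.01$. Large absolute constants $\lambda$, $k$ and $\beta$ are fixed below, in that order, followed by a small absolute constant $\eta$.

Let $K=2^J$ be within a factor of two of $\sqrt D/\log^2D$. Let $N$ be the largest multiple of $6(K-1)$ not exceeding $\eta D$. Set
$$L=N/(K-1)\asymp\sqrt N\log^2N.$$
We call a quantity *negligible* if it is $O(N^{-20})$. We first define a law on $\pm1$ spins.

*Code and check spins.* Identify each row $r$ of $H$ with its six positions. For each of the 32 patterns $v\in\{\pm1\}^r$ with product one, introduce a check spin $a_{r,v}$. The code spins $\sigma\in\{\pm1\}^N$ and the check spins have joint weight
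$$\exp\Big\{\lambda\sum_{r,v}\frac{1+a_{r,v}}2\,(v\cdot\sigma_r-5)\Big\}.$$
Summing over the check spins of row $r$ leaves the factor $\prod_v(1+e^{\lambda(v\cdot\sigma_r-5)})$. This factor depends only on the parity of $\sigma_r$. It is at least $e^\lambda$ for even parity and at most $2^{32}$ for odd parity.

Since $H$ has full row rank, the row parities are independent, and $\sigma$ is uniform on $2^{N/6}$ values given the parities. Choose $\lambda$ so that each row is odd with probability $\vartheta\le\delta/4$.

*Control spins.* Independently, take $J$ independent blocks of sizes $n_j=2^jkL$ for $0\le j<J$. Block $j$ has the Curie–Weiss weight $\exp(\beta n_j\bar\zeta_j^2/2)$, where $\bar\zeta_j$ is its average spin and $\beta>1$. Let $\mu>0$ solve $\mu=\tanh(\beta\mu)$. The *phase* $b\in\{\pm1\}^J$ lists the signs of the $\bar\zeta_j$, with ties counted as positive.

*Copies.* Each code spin has $k$ slots. Match the $kN$ slots with the $kN$ control spins; the matching is chosen in Proposition C.3. A slot of $\sigma_i$ with control $\zeta$ carries two further spins $\omega^+$ and $\omega^-$. Given the code, check and control spins, all of these are independent, with
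$$\mathbb P(\omega^\pm=z\mid\sigma_i,\zeta)\propto\exp\big\{z\big(\beta(1-\zeta)\pm\sigma_i\big)\big\}.$$

*Passage to $[S]^D$.* Split $[S]$ into two equal halves labeled $\pm1$. Represent each spin by an independent uniform symbol from the corresponding half. For small $\eta$, at least $D/2$ coordinates remain. These *free* coordinates are independent and uniform. This defines $q^\star$.

The labels of $x_t$ are the spins, flipped independently with probability $\epsilon_t/2$. They are sufficient for the spins.

Let $q^b$ be the same construction, except that the controls are independent and have mean $b_j\mu$ in block $j$. Call $\sigma$ *typical* if at most $\delta N/2$ rows are odd.

**Lemma C.2.** *For every matching and all large $D$, the following hold.*

1. *$q^\star\in\mathrm{MRF}_2$, and its flip ratio is at most an absolute constant $R_0$.*
2. *The vector $\sigma$ is typical with probability at least $1-e^{-cN}$. Two typical vectors have distance at most $\delta N/2$ or more than $6\delta N$. Moreover, $\mathbb E\sigma\sigma^\top\preceq2I$.*
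3. *Each phase has probability $1/K$, up to a negligible error. Outside a set of negligible $q^\star$-probability, every $x$ of phase $b$ satisfies $q^\star(x)\le e^{C\log^2N}q^b(x)$.*
4. *For $t\le t_1:=\frac29\log N$, the phase can be recovered from $x_t$ with negligible error probability.*

*Proof.* For part 1, the normalizer of a slot depends only on $(\sigma_i,\zeta)$. Hence $q^\star\propto\exp(\sum_eh_e)$, where each $h_e$ involves at most two coordinates. The sum of $\|h_e\|_\infty$ over the terms involving any one coordinate is at most an absolute constant. This bounds the flip ratio and gives $\sum_e\|h_e\|_\infty\le CN$.

Write $q^\star=\Gamma\prod_ee^{h_e-\max h_e}$. Then $\Gamma\le S^{-D}e^{2CN}\le e^{-1}$ for small $\eta$, and $\Gamma$ can be absorbed into one potential. A parameter perturbation of norm at most $1/(3\sqrt p)$ multiplies $\Gamma$ by at most $e^{2/3}$, as needed in Remark 1.

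For part 2, Hoeffding's inequality gives the first assertion. If $u\in\mathbb F_2^N$ marks the differences between two typical vectors, then $|Hu|\le\delta N$. Lemma C.1 now gives the distance alternative. For $i\ne i'$, the moment $\mathbb E\sigma_i\sigma_{i'}$ vanishes unless the indicator of $\{i,i'\}$ equals some $H^\top v$. In that case $|v|>\kappa N$, and the moment is $(1-2\vartheta)^{|v|}\le e^{-cN}$.

For part 3, the function $m\mapsto\beta m^2/2+\mathrm{Ent}((1+m)/2)$ has nondegenerate maxima exactly at $\pm\mu$, where $\mathrm{Ent}$ is binary entropy. Standard bounds on binomial coefficients give
$$\mathbb P(\bar\zeta_j=m)\le Cn_j\,e^{-cn_j(|m|-\mu)^2}.$$
Outside an event of negligible probability, $n_j(\bar\zeta_j-b_j\mu)^2\le C\log N$ for every $j$. Sign symmetry then gives the phase probabilities.

The density of block $j$ relative to independent spins of mean $b_j\mu$ is $\exp\{\beta n_j(\bar\zeta_j-b_j\mu)^2/2\}$, divided by a normalizer that is at least one. Multiplying over the $J\le C\log N$ blocks proves the density bound.

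For part 4, use the signs of the noisy block averages. When $|\bar\zeta_j|\ge\mu/2$, Hoeffding's inequality bounds the error in block $j$ by $\exp(-cn_je^{-2t})\le\exp(-cN^{1/18})$. ∎

### C.3. Every window is critical for some phase

*Replicas at time $t$* are two conditionally independent draws $x,x'$ from the posterior of $x_0$ given $x_t$ under $q^\star$. We may take $x=x_0$. Their code spins are denoted by $\sigma,\sigma'$.

**Proposition C.3.** *There are an absolute constant $C_1$ and a matching with the following property. Put $h=C_1/K$. For each $t=t_0+lh$ with $1\le l\le1/h$, there is a phase $b_l$ for which both of the following events have negligible probability:*

1. *replicas at time $t$ both have phase $b_l$, and $d_H(\sigma,\sigma')\le6\delta N$;*
2. *replicas at time $t-h$ both have phase $b_l$, and $d_H(\sigma,\sigma')>5\delta N$.*

*Proof.* Fix $t\in(t_0,t_0+1]$. We first study an auxiliary model with a parameter $\rho\in[0,1]$. Each slot independently receives type $+$ with probability $\rho$, and type $-$ otherwise. The types are revealed. Given the types, the controls are independent, with mean $+\mu$ or $-\mu$ accordingly. The rest of the construction is unchanged.

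Let $y$ be the noisy spins at time $t$, and let $P_y$ be the posterior of the code spins given $y$ and the types. Define
$$\Lambda(\sigma,y)=\log\frac{P_y\{\tilde\sigma:d_H(\tilde\sigma,\sigma)>4\delta N\}}{P_y\{\tilde\sigma:d_H(\tilde\sigma,\sigma)\le\delta N\}},\qquad m(\rho)=\mathbb E\Lambda.$$
We call the set in the numerator the *far set* of $\sigma$, and the set in the denominator its *near set*.

*Step 1 (Concentration).* Write a candidate as the coordinatewise product $\tilde\sigma=\sigma u$. Its posterior weight is a product of random functions of $u$:

- for each code spin, the likelihood of its noisy value;
- for each row, its parity factor times the likelihood of its noisy check spins;
- for each slot, the likelihood of its noisy control and copies, given its type.

Given $\sigma$, these functions are independent. The law of a code-spin factor does not depend on $\sigma$. Neither does the law of a slot factor, because changing the sign of $\sigma_i$ only exchanges $\omega^+$ and $\omega^-$. The law of a row factor depends only on the parity of $\sigma_r$, because an even sign change permutes the check spins. The parities are independent, so all the factors are independent unconditionally.

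There are $O(N)$ factors, and their values lie between two positive constants. Replacing one of them changes $\Lambda$ by at most $C$. McDiarmid's inequality and a coupling of the types give
$$\mathbb P\big(|\Lambda-m(\rho)|\ge L\big)\le2e^{-c\log^4N},\qquad|m(\rho)-m(\rho')|\le CN|\rho-\rho'|.\tag{C.1}$$

*Step 2 (Large $\Lambda$ prevents recovery).* Every possibly randomized estimator $\hat\sigma$ satisfies
$$\mathbb P\big(d_H(\hat\sigma,\sigma)\le\delta N/2\big)\le\mathbb P(\Lambda<L)+e^{-L},\tag{C.2}$$
and the same holds conditionally on the types.

Indeed, if the estimator succeeds, the ball of radius $\delta N/2$ around $\hat\sigma$ lies in the near set of $\sigma$. If also $\Lambda\ge L$, this ball has posterior mass at most $e^{-L}$. Given $y$, the types and $\hat\sigma$, that mass is exactly the probability of success.

*Step 3 (The two endpoints).* Suppose $\rho=1$. In each slot of $\sigma_i$, the noisy version of $\omega^+-\omega^-$, multiplied by $\sigma_i$, has mean at least $e^{-t_0-1}\tanh1$. This holds for every $\beta>1$. Choose $k$ so that the sign of the sum over the $k$ slots estimates $\sigma_i$ with error probability at most $\delta$.

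With probability $1-o(1)$, this estimate has at most $2\delta N$ errors and $\sigma$ is typical. A typical vector nearest to the estimate is then within $4\delta N$ of $\sigma$, and hence within $\delta N/2$ by Lemma C.2. In view of (C.1) and (C.2), we must have $m(1)<2L$.

Suppose $\rho=0$. As $\beta\to\infty$, the law of $(\zeta,\omega^+,\omega^-)$ converges to the point mass at $(-1,1,1)$, for either value of $\sigma_i$. Choose $\beta$ so that the likelihood ratio from each noisy slot is at most $e^{0.01/k}$, uniformly in $t\ge t_0$.

There are at most $28N$ code and check spins. By the choice of $t_0$, their likelihood ratio between any two candidates is at most $e^{0.01N}$. Each candidate has prior mass at most $2^{-N/6}$, and a ball of radius $4\delta N$ has at most $e^{0.01N}$ points. The complement of the far set therefore has posterior mass at most $2^{-N/6}e^{0.03N}\le e^{-0.08N}$. Hence $m(0)\ge2L$ for large $N$.

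By (C.1), some $\rho\in\{0,\frac1{K-1},\dots,1\}$ now satisfies
$$2L\le m(\rho)\le CL.\tag{C.3}$$
For this $\rho$, we have $\mathbb P(\Lambda<L)\le2e^{-c\log^4N}$.

*Step 4 (Slightly less noise makes $\Lambda$ negative).* Let $z_i$ indicate that code spin $i$ is flipped in $y$, and put $\gamma=\coth^2(t/2)\in[1+c,2]$. Normalize the $i$th code-spin factor to equal one at $u_i=1$. Changing $z_i$ from zero to one then multiplies the weights of the candidates with $u_i=-1$ by $\gamma$.

For a set $E$ of candidates, let $\pi_i^E$ be the current posterior probability of $u_i=-1$ given $E$. The log weight of $E$ at $z_i=1$, minus its value at $z_i=0$, equals
$$\log\big(1+(\gamma-1)\pi_i^E\big)\quad\text{or}\quad-\log\big(1-(1-\gamma^{-1})\pi_i^E\big),$$
according as the current $z_i$ is zero or one. Both expressions lie between $(\gamma-1)\pi_i^E/\gamma$ and $(\gamma-1)\pi_i^E$.

The sum $\sum_i\pi_i^E$ exceeds $4\delta N$ for the far set and is at most $\delta N$ for the near set. Thus, at every configuration,
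$$\sum_{i=1}^N\big(\Lambda|_{z_i=1}-\Lambda|_{z_i=0}\big)\ge(\gamma-1)(4/\gamma-1)\delta N\ge cN.\tag{C.4}$$

Let $\tilde y$ be obtained from the spins at time $t-h$ by noising all spins except the code spins for a further time $h$. Its law differs from that of $y$ only in the Bernoulli parameter of the $z_i$, which is smaller by at least $ch$.

Keep the function $\Lambda$ fixed. The derivative of its expectation in this Bernoulli parameter is the expectation of the left side of (C.4). By (C.3), for a large enough $C_1$,
$$\mathbb E\Lambda(\sigma,\tilde y)\le CL-chN\le-2L.$$
The concentration argument of Step 1 applies unchanged, and gives $\mathbb P(\Lambda(\sigma,\tilde y)\ge0)\le2e^{-c\log^4N}$.

*Step 5 (Choice of matching).* For $t=t_0+lh$, let $b_l$ be the phase whose positive blocks have total size $\rho kN$, with $\rho$ as in (C.3). It is given by the binary expansion of $\rho(K-1)$.

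Under a uniformly random matching, $q^{b_l}$ is the auxiliary model conditioned on having exactly $\rho kN$ slots of type $+$. This count is the mode of its binomial law, so it has probability at least $1/(kN+1)$. Sum the two failure probabilities over $l$ and average over matchings. It follows that one matching satisfies, for every $l$,
$$\mathbb P_{q^{b_l}}\big(\Lambda(\sigma,y)<L\big)+\mathbb P_{q^{b_l}}\big(\Lambda(\sigma,\tilde y)\ge0\big)\le e^{-c\log^4N}.\tag{C.5}$$
Here $\Lambda$ is computed at time $t_0+lh$, with the types determined by $b_l$ and the matching.

*Step 6 (Return to $q^\star$).* By part 3 of Lemma C.2, an event of probability $e^{-c\log^4N}$ under $q^{b_l}$ has negligible probability under $q^\star$ once it is intersected with phase $b_l$.

For the first assertion, regard the replica $\sigma'$ as a randomized estimator based on $y$. By (C.2) and (C.5), the probability that $x_0$ has phase $b_l$ and $d_H(\sigma,\sigma')\le\delta N/2$ is negligible. Both replicas are typical except with negligible probability, so the distance alternative in Lemma C.2 proves the assertion.

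For the second assertion, take replicas at time $t-h$ and form one $\tilde y$ from their common noisy state. The pairs $(x,\tilde y)$ and $(x',\tilde y)$ have the same law. If both replicas have phase $b_l$, then outside an event of negligible probability,
$$\Lambda(\sigma,\tilde y)<0\quad\text{and}\quad\Lambda(\sigma',\tilde y)<0.$$
If $d_H(\sigma,\sigma')>5\delta N$, the near set of each replica lies in the far set of the other. Each near set would then have strictly greater $P_{\tilde y}$-mass than the other, which is impossible. ∎

### C.4. Lower bound on the inflation factor

Let $\Phi$ be the subvector of $\phi$ formed by the blocks with one code coordinate and $d-1$ free coordinates. Its dimension $p'$ satisfies $|\Phi(x)|^2=p'\asymp p$.

*Step 1 (Reduction to $\Phi$).* Every centered function of a code coordinate is a multiple of its spin plus a function that is centered on both halves of $[S]$. Given the spins, the latter parts are independent and centered. Each has second moment at most twice its uniform second moment.

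Together with $\mathbb E\sigma\sigma^\top\preceq2I$ and the independence of the free coordinates, this gives $\mathbb E\Phi\Phi^\top\preceq2I$. Hence $\mathrm{mmse}_T(v\cdot\Phi)\le2|v|^2$. Diagonalizing this form and extending to a full $\mathrm{mmse}_T$-orthonormal basis, we obtain
$$pV(\nu)\ge\tfrac12\,\mathbb E\|B_\nu\Phi\|^2.\tag{C.6}$$

*Step 2 (Information lost in one window).* Let $\mathbf 1_b$ be the indicator of phase $b$, and put $I_l=(t_0+(l-1)h,\,t_0+lh]$. We claim that
$$\int_{I_l}\mathcal E_t(\mathbf 1_{b_l}\Phi)\,dt\ge\frac{cp'}K.\tag{C.7}$$
By Lemma A.1, the integral is the decrease across $I_l$ of
$$O_t=\mathbb E\big[\mathbf 1_{b_l}(x)\mathbf 1_{b_l}(x')\,\Phi(x)\cdot\Phi(x')\big],$$
where $x,x'$ are replicas at time $t$.

Condition on $x_t$ and on the spins of both replicas. Let $y_i$ be the label of $x_t^i$, and put $\alpha=2/(e^t+1)$. The symbol $x^i$ is a copy of $x_t^i$ with probability $\alpha\mathbf 1\{\sigma_i=y_i\}$, and otherwise it is uniform on its half. The conditional mean of $\chi(x^i)\cdot\chi(x'^i)$ is therefore
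$$\sigma_i\sigma_i'+(S-2)\alpha^2\,\mathbf 1\{\sigma_i=\sigma_i'=y_i\}.$$
Also,
$$2\cdot\mathbf 1\{\sigma_i=\sigma_i'=y_i\}=\mathbf 1\{\sigma_i=y_i\}+\mathbf 1\{\sigma_i'=y_i\}-\mathbf 1\{\sigma_i\ne\sigma_i'\}.$$

Given $x$, the event $\sigma_i=y_i$ has probability $(1+e^{-t})/2$. The replicas have the same phase except with negligible probability, by part 4 of Lemma C.2. Each free coordinate in a block contributes the factor $(S-1)e^{-2t}$. Combining these facts gives
$$\frac{O_t}{p'}=\frac{u(t)}K-v(t)\,\mathfrak d_t+O(N^{-20}),\qquad\mathfrak d_t=\frac1N\mathbb E\big[\mathbf 1_{b_l}(x)\mathbf 1_{b_l}(x')\,d_H(\sigma,\sigma')\big],$$
where
$$u(t)=e^{-2(d-1)t}\,\frac{1+(S-2)\alpha^2(1+e^{-t})/2}{S-1},\qquad v(t)=e^{-2(d-1)t}\,\frac{2+(S-2)\alpha^2/2}{S-1}.$$
On $[t_0,t_0+1]$, both functions are $C$-Lipschitz and $v\ge c$, uniformly in $S$.

By Proposition C.3, up to negligible errors, $\mathfrak d_t$ is at most $5\delta/K$ at the left endpoint of $I_l$ and at least $6\delta/K$ at the right endpoint. Hence $O_t$ decreases by at least $p'(c\delta-Ch)/K$. Since $h\to0$, this proves (C.7).

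*Step 3 (Other times cannot cancel the loss).* Let $\psi$ be the indicator of any union of phases. We show that there is a function $e(t)\ge0$, not depending on $\psi$, such that $\int_0^\infty e(t)\,dt=o(p')$ and
$$\mathcal E_t(\psi\Phi,\Phi)\ge\mathbf 1\{t\le t_1\}\sum_{b:\,\mathbf 1_b\le\psi}\mathcal E_t(\mathbf 1_b\Phi)-e(t).\tag{C.8}$$

First let $t\le t_1$. At every state, one of $\mathbf 1_b\Phi$ and $(1-\mathbf 1_b)\Phi$ vanishes. Its residual has norm at most $\sqrt{p'}\,|\mathbf 1_b(x_0)-g_t^{\mathbf 1_b}(x_t)|$, and the other residual has norm at most $2\sqrt{p'}$. Part 3 of Lemma A.1 and part 4 of Lemma C.2 give
$$\big|\mathcal E_t(\mathbf 1_b\Phi,(1-\mathbf 1_b)\Phi)\big|\le2p'\sqrt{\mathrm{mmse}_t(\mathbf 1_b)\,\mathbb EW_t^2}\le Cp'N^{-10}\sqrt{\frac D{e^t-1}}.$$
Take $e(t)$ to be $K$ times the right side. Its integral is $o(p')$.

Now let $t>t_1$. Part 3 of Lemma A.1 gives $\mathcal E_t(\psi\Phi)\le Cp'\sqrt D\,e^{-t/2}$. By Cauchy–Schwarz for $\mathcal E_t$, we may take
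$$e(t)=\big(Cp'\sqrt D\,e^{-t/2}\,\mathcal E_t(\Phi)\big)^{1/2}.$$
Since $d\ge2$, every block of $\Phi$ contains a free coordinate. Therefore
$$\int_{t_1}^\infty\mathcal E_t(\Phi)\,dt\le\mathbb E|g_{t_1}^\Phi(x_{t_1})|^2\le p'e^{-2t_1}.$$
Cauchy–Schwarz in $t$ now gives $\int_{t_1}^\infty e(t)\,dt\le Cp'D^{1/4}e^{-5t_1/4}\le Cp'N^{-1/36}$. This proves (C.8).

*Step 4 (Conclusion).* Given $\nu$, let $\psi_\nu$ be the indicator of the union of those phases $b_l$ for which $I_l$ contains a node. Each phase has probability at most $2/K$, so
$$\mathbb E\|\psi_\nu\Phi\|^2\le p'\min\{1,2M_0/K\}.$$
For large $D$, all the windows lie below $t_1$. At every node $t$ of $\nu$, (C.8) and the nonnegativity of $\mathcal E_t$ give
$$\mathcal E_t(\psi_\nu\Phi,\Phi)\ge\sum_l\mathbf 1\{t\in I_l\}\,\mathcal E_t(\mathbf 1_{b_l}\Phi)-e(t).$$
The right side is a deterministic function of $t$. Integrate against the nonnegative measure $\nu$, and use unbiasedness and (C.7):
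$$\mathbb E\langle\psi_\nu\Phi,B_\nu\Phi\rangle\ge\lfloor1/h\rfloor\,\frac{cp'}K-o(p')\ge cp'.$$
By Cauchy–Schwarz,
$$\mathbb E\|B_\nu\Phi\|^2\ge\frac{(cp')^2}{\mathbb E\|\psi_\nu\Phi\|^2}\ge cp'\Big(1+\frac K{M_0}\Big).$$
Together with (C.6), this yields $V(\nu)\ge c(1+K/M_0)$. Since $K\asymp\sqrt D/\log^2D$ and $p\asymp(DS)^d$, Proposition 1 completes the proof of Theorem 1. ∎
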